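# Semidifferentiability of the Optimal Value in Fully Convex Control Problems with State Constraints and Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal value of an autonomous, fully convex problem of Bolza depends on the horizon and on parameters that enter smoothly into the endpoint data. Rockafellar proved semidifferentiability under assumptions that exclude state constraints, impulses and terminal constraints. Here the Lagrangian is any proper, lower semicontinuous, convex function. It determines finitely many critical horizons. At every other horizon the value is locally Lipschitz continuous, semidifferentiable and semismooth, under two conditions: the endpoint constraints remain feasible under small shifts, and the value is finite with nearly optimal arcs having bounded endpoints. The semiderivative is the saddle value of a game between primal and dual solutions of bounded variation, whose payoff involves the conserved value of a reduced Hamiltonian. Neither the two conditions nor the exclusion of critical horizons can be dropped.

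**Key words:** Bolza problems, Convex analysis, Impulsive control, Semidifferentiability, State constraints, Value functions

## 1. Introduction

A problem of Bolza whose Lagrangian $L$ may take the value $\infty$ carries its dynamics and constraints inside $L$. A state constraint is present when $L(x,\cdot)\equiv\infty$ for some $x$. When $L$ grows only linearly in the velocity, minimizing sequences may tend to arcs with jumps, or impulses. This paper asks how the optimal value responds to a change of horizon when both features are allowed.

For functions on $[0,\tau]$, write $\mathbf bx=(x(0),x(\tau))$ and $\mathbf b^*y=(-y(0),y(\tau))$. Let $q=(\pi,\tau)$ range over $O\times(0,\infty)$, with $O\subset\mathbb R^d$ open. Our model is

$$\mathcal P(q)\qquad\text{minimize }\ J_q(x):=l(\mathbf bx+u(q))+\int_0^\tau L(x(t),\dot x(t))\,dt+h(q,\mathbf bx)$$

over all *arcs*, that is, absolutely continuous $x:[0,\tau]\to\mathbb R^n$. Its value function is

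$$p(q):=\inf\mathcal P(q).\tag{1}$$

**Basic Assumptions (B).**

(B1) *The functions $L$ and $l$ are convex, proper and lower semicontinuous (lsc) on $\mathbb R^n\times\mathbb R^n$.*

(B2) *The mapping $u$ is $\mathcal C^1$. The function $h(q,z)$ is finite, convex in $z\in\mathbb R^{2n}$ and differentiable in $q$, and $\nabla_qh$ is continuous in $(q,z)$.*

These are in force throughout. By the mean value theorem, (B2) makes $h$ jointly continuous.

The closest earlier result is due to Rockafellar [15]. He takes $l(a,b)=g(a)$ with $g$ coercive, $u=0$, and $h$ independent of $x(0)$. He also imposes the growth conditions of the Hamilton–Jacobi theory in [17, 18]: for some constants $\rho,\alpha,\beta$ and a coercive, proper, nondecreasing $\theta$,

$$\operatorname{dist}(0,\operatorname{dom}L(x,\cdot))\le\rho(1+|x|),\qquad L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|.\tag{G}$$

The first condition excludes state constraints and the second excludes impulses. Together they make the Hamiltonian $H(x,y)=\sup_v\{v\cdot y-L(x,v)\}$ finite. In this setting [15, Theorems 2 and 3] show that $p$ is locally Lipschitz continuous and semidifferentiable, with

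$$\mathrm dp(q)(q')=\min_\xi\max_\eta\{\nabla_qh(q,\xi)\cdot q'-\tau'H(\xi,\eta)\},\qquad q'=(\pi',\tau'),\tag{2}$$

where $\xi$ and $\eta$ run over the optimal terminal states and costates.

Without (G), duality and optimality conditions over functions of bounded variation were developed by Rockafellar [13, 14] and by Pennanen and Perkkiö [10]. Hermosilla and Wolenski [6] obtained a method of characteristics describing the evolution of subgradients of the value function in that setting. For nonconvex problems with state constraints, free-time Hamiltonian conditions, sensitivity relations and constancy of the Hamiltonian are treated in [7], [2] and [9]. To our knowledge, these works do not give existence of directional derivatives with respect to the horizon, or an exact formula for them, for general convex $L$.

We remove both conditions in (G) and the coercivity of $g$, and we allow coupled, moving endpoint constraints. The proof in [15] uses a finite dualizing kernel that is $\mathcal C^1$ in $\tau$, and no such kernel is available here. Formula (2) itself fails (Example 3). Our argument instead compares a primal solution with a *time-shifted* dual solution, so that a change of horizon can be absorbed at any chosen interior instant.

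Some horizons have to be excluded. To describe them, call any proper lsc convex function $G$ on $\mathbb R^n\times\mathbb R^n$ a *Lagrangian*. Its dual is the Lagrangian

$$G^\dagger(y,w):=\sup_{x,v}\{x\cdot w+v\cdot y-G(x,v)\},\tag{3}$$

and $G^{\dagger\dagger}=G$. An arc is *admissible* for $G$ if $\int G(x,\dot x)\,dt<\infty$. Let $B_\tau(G)$ be the affine hull of all points visited by admissible arcs on $[0,\tau]$.

For a nonempty affine set $B$ with parallel subspace $S$, let $G_B$ equal $G$ on $B\times S$ and $\infty$ elsewhere. If $B=B_\tau(G)$, then $G_B$ is a Lagrangian with the same admissible arcs and costs on $[0,\tau]$ as $G$.

A horizon $\bar\tau>0$ is *noncritical* if $B_\tau(L)$ equals a fixed set $B$ for $\tau$ near $\bar\tau$ and, when $B\neq\emptyset$, also $B_\tau((L_B)^\dagger)$ equals a fixed set $B'$ for $\tau$ near $\bar\tau$. Otherwise it is *critical*. This depends only on $L$.

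**Proposition 1 (critical horizons).** *There are at most $(n+1)(n+2)$ critical horizons. Under (G) there are none, and $B=B'=\mathbb R^n$.*

*Proof.* Restrictions of admissible arcs are admissible, so $B_\tau(G)$ decreases as $\tau$ increases. By dimension, it takes at most $n+1$ nonempty values and fails to be locally constant at no more than $n+1$ points. Apply this to $L$, and then to $(L_B)^\dagger$ for each nonempty value $B$.

Under (G), admissible arcs of every duration start from every point; this is [17, Theorem 2.1] for the indicator of a point. The same holds for $L^\dagger$, which also satisfies (G) by [17, Section 3]. □

We make no attempt to optimize this count. Let $R_\tau$ be the set of endpoint pairs of the arcs on $[0,\tau]$ that are admissible for $L$.

**Additional Assumptions (Q)** at a point $\bar q=(\bar\pi,\bar\tau)$.

(Q0) *The horizon $\bar\tau$ is noncritical.*

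(Q1) $0\in\operatorname{int}(\operatorname{dom}l-u(\bar q)-R_{\bar\tau})$.

(Q2) *The value $p(\bar q)$ is finite, and $\{\mathbf bx\mid J_{\bar q}(x)\le\lambda\}$ is bounded for some $\lambda>p(\bar q)$.*

Condition (Q1) holds, for instance, whenever $l$ is finite and the problem is feasible. No Slater condition is assumed along the arcs, and $\mathcal P(\bar q)$ need not have a solution.

We use the terminology of [16]. The function $p$ is *semidifferentiable* at $q$ if, for every $q'$, the quotients $[p(q+\epsilon^\nu q'^\nu)-p(q)]/\epsilon^\nu$ have a finite limit $\mathrm dp(q)(q')$ whenever $\epsilon^\nu\searrow0$ and $q'^\nu\to q'$. A locally Lipschitz $p$ is *semismooth* at $q$, in the sense of Mifflin [8], if moreover $\chi^\nu\cdot q'\to\mathrm dp(q)(q')$ for all Clarke subgradients $\chi^\nu$ at $q+\epsilon^\nu q'^\nu$.

The main result is Theorem 3, which gives semidifferentiability and a minimax formula near $\bar q$ under (Q). Theorems 2 and 4 add Lipschitz continuity, a subgradient rule and semismoothness. Corollary 1 recovers (2), and Corollary 2 shows in what sense (Q1) and (Q2) are necessary.

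## 2. Main Developments

We begin by showing that restriction to $B$ produces a Slater condition. The idea of reaching such a condition by restriction is that of facial reduction, due to Borwein and Wolkowicz [3].

Call $x$ a *strict arc* for $G$ if it is $\mathcal C^1$ and $(x(t),\dot x(t))\in\operatorname{ri}\operatorname{dom}G$ for all $t$. A *frame* for a subspace $S$ is a family of admissible $\mathcal C^1$ arcs $x^0,\dots,x^m$ such that the vectors $x^i(t)-x^0(t)$, $1\le i\le m$, form a basis of $S$ for every $t$. The *means* of a function $x$ are the points

$$[x]_s^t:=\frac1{t-s}\Big(\int_s^tx,\ x(t)-x(s)\Big),\qquad s<t.\tag{4}$$

Its *sliding average* $x_\epsilon(t)=\epsilon^{-1}\int_t^{t+\epsilon}x$ satisfies $(x_\epsilon(t),\dot x_\epsilon(t))=[x]_t^{t+\epsilon}$ almost everywhere, and everywhere if $x$ is continuous.

**Proposition 2 (strict arcs).** *Let $G$ be a Lagrangian and $0<T<T'$. Suppose that $B=B_{T'}(G)$ is nonempty, with parallel subspace $S$, and that $\operatorname{dom}G\subset B\times S$. Then:*

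(a) *There is a linear map $\Lambda:S\to S$ whose graph lies in the subspace parallel to $\operatorname{aff}\operatorname{dom}G$.*

(b) *There is a frame for $S$ on $[0,T]$ consisting of strict arcs.*

(c) *Every strict arc on an interval $[0,\tau]$ extends to a strict arc on a longer interval.*

*Proof.* We use two facts about a convex set $D$ in finite dimensions. It contains the averages of integrable $D$-valued functions. A point of $D$ lies in $\operatorname{ri}D$ exactly when every affine function that is nonnegative on $D$ and zero at that point vanishes on $D$.

Let $A$ be the affine hull of the means of any nonempty family of arcs. Its first projection contains all values of those arcs, so its second projection lies in the subspace $S_A$ parallel to the first. Lifting a basis of $S_A$ gives a linear map $\Lambda_A:S_A\to S_A$ whose graph lies in the subspace parallel to $A$. For $(\xi,v)\in A$ and $|\lambda|$ large, put $r=-(\lambda I+\Lambda_A)^{-1}v$ and $(\xi_\lambda,v_\lambda)=(\xi+r,v+\Lambda_Ar)$. Then

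$$(\xi_\lambda,v_\lambda)\in A,\qquad v_\lambda=\lambda(\xi-\xi_\lambda),\qquad(\xi_\lambda,v_\lambda)\to(\xi,v)\ \text{ as }|\lambda|\to\infty.\tag{5}$$

Now take the family of all admissible arcs on $[0,T']$. Their means lie in $\operatorname{dom}G$, so $D=A\cap\operatorname{dom}G$ has affine hull $A$. Also $S_A=S$, which gives (a) with $\Lambda=\Lambda_A$. Each of these arcs has $(x,\dot x)\in D$ almost everywhere.

Choose finitely many of them whose means affinely generate $A$, and let $x$ be their arithmetic average. Put $\epsilon=T'-T$, let $x_1$ be the sliding average $x_\epsilon$ on $[0,T]$, and let $z_1=(x_1,\dot x_1)$. Then $z_1$ has values in $D$. Suppose an affine function is nonnegative on $D$ and zero along $z_1$. It then vanishes almost everywhere along each chosen arc, and hence on $A$.

Let $A_0$ be the affine hull of the means of $x|_{[0,\epsilon]}$. The same reasoning shows that $z_1(0)$ is interior to $D\cap A_0$ relative to $A_0$. Apply (5) to $A_0$ at $z_1(0)$, with $\lambda>0$ so large that $(\xi_\lambda,v_\lambda)\in D$. Solve $\dot x_2=\lambda(x_1-x_2)$ with $x_2(0)=\xi_\lambda$. The pair $z_2=(x_2,\dot x_2)$ satisfies $\dot z_2=\lambda(z_1-z_2)$, so

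$$z_2(t)=e^{-\lambda t}(\xi_\lambda,v_\lambda)+\int_0^t\lambda e^{-\lambda(t-s)}z_1(s)\,ds.$$

Thus $z_2(t)\in D$ for all $t$, and $z_2(T)\in\operatorname{ri}D$ by the property of $z_1$ just noted.

Next apply (5) to $A$ at $z_2(T)$, with $\lambda$ large and negative. This gives a solution of $\dot x_3=\lambda(x_2-x_3)$ for which $z_3=(x_3,\dot x_3)$ has $z_3(T)\in\operatorname{ri}D$. Then

$$z_3(t)=e^{\lambda(T-t)}z_3(T)+\int_t^T|\lambda|e^{\lambda(s-t)}z_2(s)\,ds\in\operatorname{ri}D\qquad(0\le t\le T).$$

Finally, take $(\xi,v)\in\operatorname{ri}\operatorname{dom}G$ and solve $\dot r=\Lambda r+v$, $r(0)=0$, in $S$. For small $\theta>0$ the arc $x^0=(x_3+\theta r+\theta\xi)/(1+\theta)$ is strict, because

$$(x^0,\dot x^0)=\frac1{1+\theta}\big(z_3+\theta(r,\Lambda r)\big)+\frac\theta{1+\theta}(\xi,v)$$

and the first bracket stays in $D$. For a basis $s_1,\dots,s_m$ of $S$ made of sufficiently short vectors, the arcs $x^i(t)=x^0(t)+e^{t\Lambda}s_i$ are strict as well. This proves (b).

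For (c), continue the arc by $\dot x=\dot x(\tau)+\Lambda(x-x(\tau))$ for a short time. □

We now extend the cost to functions of bounded variation. These are defined at every point, with no continuity convention. Let $C(G)$ be the closure of the first projection of $\operatorname{dom}G$. Put

$$I_G(x):=\sup\sum_i(t_i-t_{i-1})\,G\big([x]_{t_{i-1}}^{t_i}\big)\tag{6}$$

if $x(t)\in C(G)$ for all $t$, and $I_G(x)=\infty$ otherwise. The supremum is over partitions of the interval. This convex functional plays the part of the recession-function extension in [14, 10].

For arcs, $I_G(x)=\int G(x,\dot x)\,dt$, by Jensen's inequality and Fatou's lemma (after subtracting an affine minorant of $G$). The sums in (6) increase under refinement, so $I_G$ is additive over adjacent intervals.

When $I_G(x)<\infty$, the *running cost* $c(t)=I_G(x|_{[0,t]})$, with $c(0)=0$, therefore satisfies

$$(t-s)\,G([x]_s^t)\le c(t)-c(s).\tag{7}$$

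Consequently, for every $(\eta,w)\in\operatorname{dom}G^\dagger$,

$$t\mapsto c(t)-\eta\cdot x(t)-w\cdot\int_0^tx+t\,G^\dagger(\eta,w)\quad\text{is nondecreasing.}\tag{8}$$

In particular $c$ has bounded variation. From (7) and (8) we get

$$G(x(t),\dot x(t))\le\dot c(t),\qquad\eta\cdot\Delta x\le\Delta c\quad\text{for all }\eta\in C(G^\dagger).\tag{9}$$

The first inequality holds wherever $x$ and $c$ are differentiable. The second holds for each one-sided jump, taken forward in time.

For uniformly bounded functions $x^\nu$ on $[0,\tau^\nu]$ with $\tau^\nu\to\tau>0$, we write $x^\nu\to x$ if $x^\nu(t)\to x(t)$ for $0\le t<\tau$ and $x^\nu(\tau^\nu)\to x(\tau)$. The functional $I_G$ is lsc for this convergence: given a partition of $[0,\tau]$, replace its last node by $\tau^\nu$ and pass to the limit.

**Proposition 3 (monotonicity and compactness).** *Let $G$ be a Lagrangian.*

(a) *Let $x$ and $y$ have finite cost on $[0,\tau]$ for $G$ and $G^\dagger$ respectively, with running costs $c$ and $\tilde c$. Then $\psi=x\cdot y-c-\tilde c$ is nonincreasing. In particular, $\mathbf b^*y\cdot\mathbf bx\le I_G(x)+I_{G^\dagger}(y)$.*

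(b) *Suppose $G^\dagger$ has a frame on $[0,T]$ for a subspace $S'$. Consider a family of functions $x$ on intervals $[0,\tau]$, $\tau\le T$, with $x(t)\in S'$ for $0<t<\tau$, with $\mathbf bx$ bounded and $I_G(x)$ bounded above. Then these functions and their running costs are uniformly bounded in value and in variation. Every sequence from the family with $\tau^\nu\to\tau>0$ has a convergent subsequence.*

*Proof.* (a) By (7), the sliding averages satisfy $G(x_\epsilon,\dot x_\epsilon)\le\dot c_\epsilon$ almost everywhere, and likewise for $y$ and $\tilde c$. By (3), the Lipschitz function $x_\epsilon\cdot y_\epsilon-c_\epsilon-\tilde c_\epsilon$ is nonincreasing. Letting $\epsilon\searrow0$ shows that $t\mapsto\psi(t+)$ is nonincreasing.

At a one-sided jump, $\Delta(x\cdot y)=\eta\cdot\Delta x+\xi\cdot\Delta y$. Here $\eta\in C(G^\dagger)$ is the value of $y$ before the jump and $\xi\in C(G)$ is the value of $x$ after it. Hence $\Delta\psi\le0$ by (9). For $s<t$ we obtain $\psi(s)\ge\psi(s+)\ge\psi(t-)\ge\psi(t)$.

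(b) Let $y^0,\dots,y^m$ be the frame, and form $\psi^i$ from $x$ and $y^i$ as in (a). The numbers $\psi^i(0)$ are bounded and the numbers $\psi^i(\tau)$ are bounded below. By monotonicity, the $\psi^i$ are uniformly bounded in value and variation.

Subtracting $\psi^0$ gives such bounds for $x\cdot(y^i-y^0)$. The basis of $S'$ dual to $\{y^i(t)-y^0(t)\}$ is $\mathcal C^1$ in $t$, so the bounds pass to the projection of $x$ on $S'$. That projection differs from $x$ only at the endpoints, by bounded amounts. The bounds for $c$ follow from those for $\psi^0$. The last assertion is Helly's selection theorem. □

The next proposition is a version of the duality for state constraints in [13], which rests on conjugating integral functionals over continuous functions as in [12]. We give a proof because $\operatorname{dom}G$ may have empty interior. The support function of a set $C$ is denoted by $\sigma_C$.

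**Proposition 4 (dual arcs).** *Let $G$ be as in Proposition 2, or the indicator of the closure of the domain of such a Lagrangian. Let $0<\tau\le T$, $C=C(G)$, $\omega\in\mathbb R^{2n}$ and $\gamma\in\mathbb R$. Suppose $\omega\cdot\mathbf bx-I_G(x)\le\gamma$ for all strict arcs on $[0,\tau]$. Then there is a function $y$ of bounded variation, right continuous on $[0,\tau)$ and left continuous at $\tau$, such that*

$$I_{G^\dagger}(y)+\sigma_{C\times C}(\omega-\mathbf b^*y)\le\gamma.\tag{10}$$

*Moreover, the assumed inequality holds for all admissible arcs.*

*Proof.* We use the theorem of Attouch and Brezis [1]. If $f_1,f_2$ are proper lsc convex functions on a Banach space, and the cone generated by $\operatorname{dom}f_1-\operatorname{dom}f_2$ is a closed subspace, then $\inf(f_1+f_2)=\max_\mu\{-f_1^*(\mu)-f_2^*(-\mu)\}$.

On $Z=\mathcal C([0,\tau];\mathbb R^{2n})$ let $f_1(z)=\int G(z(t))\,dt$. Let $Z_0$ be the closed subspace of pairs $(x,\dot x)$ with $x\in\mathcal C^1$. Let $f_2$ equal $-\omega\cdot\mathbf bx$ on $Z_0$ and $\infty$ elsewhere. A proper convex combination of an admissible $\mathcal C^1$ arc with a strict arc is strict, so $\inf(f_1+f_2)\ge-\gamma$.

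Since a strict arc exists, the cone in question is $Z_0+Z_1$, where $Z_1$ consists of the functions with values in the subspace parallel to $\operatorname{aff}\operatorname{dom}G$. We claim that

$$Z_0+Z_1=\Big\{(a,b)\in Z\ \Big|\ a(t)-a(0)-\int_0^tb\in S\text{ for all }t\Big\},$$

which is closed. The inclusion $\subset$ is clear. For the converse, the $S^\perp$-component of such a pair belongs to $Z_0$, so we may assume that $a$ and $b$ are $S$-valued. Solving $\dot x=b-\Lambda(a-x)$ in $S$ then gives $(a,b)-(x,\dot x)\in Z_1$.

We thus obtain a vector measure $\mu=(\mu_1,\mu_2)$ with $f_1^*(\mu)\le\gamma$ and

$$\int x\cdot d\mu_1+\int\dot x\cdot d\mu_2=\omega\cdot\mathbf bx\quad\text{for all }x\in\mathcal C^1.$$

Write $\omega=(-\alpha,\beta)$. Put $y(t)=\alpha+\mu_1([0,t])$ for $t<\tau$, and $y(\tau)=y(\tau-)$. Testing with constants and then integrating by parts gives

$$d\mu_2=y\,dt,\qquad(\mu_1(\{0\}),\mu_1(\{\tau\}))=\omega-\mathbf b^*y.$$

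Consider a function $z$ with values in $\operatorname{dom}G$ that is constant on each of the sets $\{0\},(0,t_1],\dots,(t_{k-1},\tau),\{\tau\}$. There is a sequence of continuous functions, with values in the convex hull of the range of $z$, that eventually agrees with $z$ at each point. Since $G$ is bounded on that hull, dominated convergence gives $\int z\cdot d\mu-\int G(z)\,dt\le\gamma$. Maximizing over the values of $z$ yields

$$\sigma_{C\times C}(\omega-\mathbf b^*y)+\sum_i(t_i-t_{i-1})\,G^\dagger([y]_{t_{i-1}}^{t_i})\le\gamma.$$

All means of $y$ therefore lie in $\operatorname{dom}G^\dagger$, and one-sided continuity gives $y(t)\in C(G^\dagger)$ for all $t$. This proves (10). The last assertion follows from (10) and Proposition 3(a). □

From now through Theorem 4, assume (Q). Choose $0<T_0<\bar\tau<T<T'$ such that $B$ and $B'$ are constant on $[T_0,T']$, and consider only horizons in $(T_0,T]$. By (Q1), $B\ne\emptyset$. Step 2 of the next proof will show that $B'\ne\emptyset$, before any object depending on $B'$ is used. Let $S$ and $S'$ be the parallel subspaces, and put

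$$M:=\big((L_B)^\dagger\big)_{B'},\qquad\hat L:=M^\dagger,\qquad\hat H(x,y):=\sup_v\{v\cdot y-\hat L(x,v)\},\qquad C:=C(L_B).\tag{11}$$

We call $\hat H$ the *reduced Hamiltonian*. Always $\hat L\le L_B$. If $B=B'=\mathbb R^n$, then simply $\hat L=L$, $M=L^\dagger$ and $\hat H=H$.

Fix $\xi_0\in B$ and $\eta_0\in B'$. Then

$$\begin{aligned}\hat L(x+r,v+r')&=\hat L(x,v)+\eta_0\cdot r'&&(r,r'\in S'^\perp),\\M(y+r,w+r')&=M(y,w)+\xi_0\cdot r'&&(r,r'\in S^\perp).\end{aligned}\tag{12}$$

The first identity holds because $\operatorname{dom}M\subset B'\times S'$. For the same reason the second holds with $(L_B)^\dagger$ in place of $M$. This forces $S^\perp\subset S'$, so $M$ inherits it.

By Proposition 2, $M$ has a frame for $S'$ and $L_B$ has a frame for $S$ on $[0,T]$. The latter is also a frame for $\hat L$.

The relaxed and dual problems, both over functions of bounded variation, are

$$\hat{\mathcal P}(q)\qquad\text{minimize }\ \hat J_q(x):=l(\mathbf bx+u(q))+I_{\hat L}(x)+h(q,\mathbf bx),$$

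$$\hat{\mathcal P}^*(q)\qquad\text{maximize }\ D_q(y,\zeta):=j(q,\zeta+\mathbf b^*y)+\zeta\cdot u(q)-l^*(\zeta)-I_M(y).$$

Here we set $\hat J_q(x)=\infty$ unless $\mathbf bx\in C\times C$. The vector $\zeta$ ranges over $\mathbb R^{2n}$, and

$$j(q,\omega):=\inf_{z\in C\times C}\{h(q,z)+\omega\cdot z\}.$$

Fenchel's inequality and Proposition 3(a) give

$$D_q(y,\zeta)\le\hat J_q(x).\tag{13}$$

Also $\hat J_q\le J_q$ on arcs. Along convergent sequences, with $q$ varying too, $\hat J$ is lsc and $D$ is upper semicontinuous.

By (12), projecting $x(t)$ orthogonally on $S'$ for $0<t<\tau$ does not change $\hat J_q(x)$. Projecting $y(t)$ on $S$ for all $t$ does not change $D_q(y,\zeta)$: if $y$ changes by $r$, then $I_M$ and $j$ both change by $\xi_0\cdot(r(\tau)-r(0))$. Call the projected functions *normalized*. Let $X(q)$ and $Y(q)$ be the convex sets of normalized solutions of $\hat{\mathcal P}(q)$ and $\hat{\mathcal P}^*(q)$.

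**Theorem 1 (uniform bounds for solutions).** *Under (Q), the set $B'$ is nonempty, and there is an open ball $U$ around $\bar q$ on which $p$ is finite and*

$$p(q)=\min\hat{\mathcal P}(q)=\max\hat{\mathcal P}^*(q).$$

*Uniformly over $q\in U$, $x\in X(q)$ and $(y,\zeta)\in Y(q)$, the vectors $\zeta$ are bounded, and $x$, $y$ and their running costs are bounded in value and variation.*

*Proof.* **Step 1: stability of (Q1).** Apply the last assertion of Proposition 4 to the indicator of $\operatorname{cl}\operatorname{dom}L_B$. By separation, the endpoint pairs of strict arcs for $L_B$ on $[0,\bar\tau]$ form a dense convex subset of $R_{\bar\tau}$. Convex sets with the same closure have the same interior, so (Q1) holds with this subset in place of $R_{\bar\tau}$.

Hence there are finitely many strict arcs $x^i$ and points $z^i\in\operatorname{dom}l$ such that the vectors

$$r^i(q):=z^i-u(q)-(x^i(0),x^i(\tau))$$

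have $0$ in the interior of their convex hull at $q=\bar q$. Extend the $x^i$ by Proposition 2(c). For some $\rho>0$ and all $q$ near $\bar q$,

$$\operatorname{conv}\{r^i(q)\}\supset\{r\mid|r|\le\rho\}.\tag{14}$$

In particular, suitable convex combinations of the $x^i$ are arcs $x^q$ with $|\mathbf bx^q|\le K_0$ and $J_q(x^q)\le K_0$, for a constant $K_0$.

**Step 2: multipliers.** We show that if (14) holds and $p(q)$ is finite, then $D_q(y,\zeta)\ge p(q)$ for some $(y,\zeta)$. The convex function

$$\varphi(r,r')=\inf_x\Big\{l(\mathbf bx+u(q)+r)+\int_0^\tau L(x,\dot x)\,dt+h(q,\mathbf bx+r')\Big\}$$

is finite at the origin, which is interior to its domain. Let $(\zeta,\zeta')$ be a subgradient there. Put $\omega=-\zeta-\zeta'$ and $h_q=h(q,\cdot)$. The subgradient inequality gives, for all admissible arcs,

$$\omega\cdot\mathbf bx-I_{L_B}(x)\le\gamma:=\zeta\cdot u(q)-l^*(\zeta)-h_q^*(\zeta')-p(q),$$

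and $\gamma$ is finite. Take $y$ from Proposition 4 with $G=L_B$.

By (7), the sliding averages $y_\epsilon$ are admissible for $(L_B)^\dagger$ on $[0,\tau-\epsilon]$. For small $\epsilon$ their values therefore lie in $B'$. Applied at $\bar q$, this shows that $B'\neq\emptyset$. By one-sided continuity, $y(t)\in B'$ for all $t$. All means of $y$ then lie in $\operatorname{dom}M$, so $y(t)\in C(M)$ and $I_M(y)=I_{(L_B)^\dagger}(y)$.

For $z\in C\times C$, (10) gives

$$h(q,z)+(\zeta+\mathbf b^*y)\cdot z\ge-h_q^*(\zeta')-\sigma_{C\times C}(\omega-\mathbf b^*y)\ge-h_q^*(\zeta')-\gamma+I_M(y).$$

This is the inequality $D_q(y,\zeta)\ge p(q)$.

**Step 3: primal bounds.** The convex function $f(z)=\inf\{J_{\bar q}(x)\mid\mathbf bx=z\}$ is bounded below. By (Q2) it has a bounded level set at a level above its infimum. Hence $f(z)\ge\kappa|z|-K_1$ for some $\kappa>0$ and $K_1$.

Apply Step 2 and (13) at $\bar q$ with $h(q,z)-\omega\cdot z$ in place of $h$, for every $|\omega|\le\kappa$. We obtain

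$$\hat J_{\bar q}(x)\ge\kappa|\mathbf bx|-K_1\quad\text{for all }x\text{ of bounded variation.}\tag{15}$$

Choose $N>K_0$ with $\kappa N-K_1>K_0+1$. We claim that, for $q$ near $\bar q$, the inequality $\hat J_q(x)\le K_0+1$ implies $|\mathbf bx|\le N$.

Otherwise, taking convex combinations with the arcs $x^q$ and normalizing, we find $q^\nu\to\bar q$ and normalized $x^\nu$ with $\hat J_{q^\nu}(x^\nu)\le K_0+1$ and $|\mathbf bx^\nu|=N$. The endpoint terms are bounded below, so $I_{\hat L}(x^\nu)$ is bounded above. Proposition 3(b) gives a subsequential limit $x$ with $\hat J_{\bar q}(x)\le K_0+1$ and $|\mathbf bx|=N$. This contradicts (15).

For fixed $q$ near $\bar q$, normalize a minimizing sequence of $\mathcal P(q)$. By the claim and Proposition 3(b), it has a subsequential limit $x$ with $-\infty<\hat J_q(x)\le p(q)$. Step 2 and (13) now give equality of the three values, with attainment. The claim and Proposition 3(b) also give the bounds on $X(q)$, and hence a uniform bound on $|p(q)|$.

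**Step 4: dual bounds.** Let $(y,\zeta)\in Y(q)$, and let $K$ denote constants independent of $q,y,\zeta$. Restrict $x^i$ to $[0,\tau]$ and use $z=\mathbf bx^i$ in the definition of $j$. Use also $-l^*(\zeta)\le l(z^i)-\zeta\cdot z^i$ and Proposition 3(a). The result is

$$p(q)\le h(q,\mathbf bx^i)+l(z^i)+I_{\hat L}(x^i)-\zeta\cdot r^i(q).$$

Thus $\zeta\cdot r^i(q)\le K$ for all $i$, and $\zeta$ is bounded by (14).

Now take a strict arc $x^0$ for $L_B$ on $[0,T]$. Its range is a compact subset of the interior of $C$ relative to $B$. After restricting $x^0$ to $[0,\tau]$, we may use $z=\mathbf bx^0+r$ in the definition of $j$, for all $r$ in a fixed small ball of $S\times S$. This gives

$$-K\le\mathbf b^*y\cdot r+\big(\mathbf b^*y\cdot\mathbf bx^0-I_M(y)\big).$$

The bracket is bounded above by Proposition 3(a). Since $\mathbf b^*y\in S\times S$, it follows that $\mathbf b^*y$ is bounded. Taking $r=0$ then bounds $I_M(y)$ above. Proposition 3(b), applied to $G=M$, completes the proof. □

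We now compare different horizons. Let $q_1,q_2\in U$, $x\in X(q_1)$ and $(y,\zeta)\in Y(q_2)$, with running costs $c$ and $\tilde c$. Put

$$\Psi(s,t):=x(s)\cdot y(t)-c(s)-\tilde c(t)\qquad\text{on }[0,\tau_1]\times[0,\tau_2].\tag{16}$$

The Lagrangians are autonomous, so Proposition 3(a) applies to time translates. Hence *$\Psi$ is nonincreasing along every line of direction $(1,1)$.*

**Proposition 5 (comparison of two horizons).** *With these data, let $\delta=\tau_2-\tau_1$ and $|\delta|\le t\le\min\{\tau_1,\tau_2\}$. Then*

$$p(q_2)-p(q_1)\le h(q_2,\mathbf bx)-h(q_1,\mathbf bx)+\zeta\cdot(u(q_2)-u(q_1))+\min\{\Theta_1(t),\Theta_2(t)\},\tag{17}$$

*where*

$$\begin{aligned}\Theta_1(t)&=y(t)\cdot[x(t-\delta)-x(t)]-[c(t-\delta)-c(t)],\\\Theta_2(t)&=x(t)\cdot[y(t+\delta)-y(t)]-[\tilde c(t+\delta)-\tilde c(t)].\end{aligned}\tag{18}$$

*Proof.* In $p(q_2)=D_{q_2}(y,\zeta)$, estimate $j$ by taking $z=\mathbf bx$, and estimate $l^*$ by Fenchel's inequality at $\mathbf bx+u(q_1)$. Subtracting $p(q_1)=\hat J_{q_1}(x)$ gives (17) with its last term replaced by

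$$\mathbf b^*y\cdot\mathbf bx-I_{\hat L}(x)-I_M(y)=\Psi(\tau_1,\tau_2)-\Psi(0,0).$$

Monotonicity gives $\Psi(0,0)\ge\Psi(t,t)$. It also shows that $\Psi(\tau_1,\tau_2)$ is at most each of $\Psi(t-\delta,t)$ and $\Psi(t,t+\delta)$. The two resulting differences are those in (18). □

Shrink $U$ so that its closure lies in $O\times(0,\infty)$ and its radius is less than $\bar\tau/10$.

**Theorem 2 (Lipschitz continuity and stability).** *Under (Q), $p$ is Lipschitz continuous on $U$. Suppose $q^\nu\to q$ in $U$, $x^\nu\in X(q^\nu)$ and $(y^\nu,\zeta^\nu)\in Y(q^\nu)$. Then a subsequence converges, and every subsequential limit belongs to $X(q)\times Y(q)$. Along a convergent subsequence, the running costs satisfy $c^\nu(t)\to c(t)$ for $0\le t<\tau$.*

*Proof.* Average (17), with $\Theta_1$, over $t\in[\bar\tau/3,2\bar\tau/3]$. For a function $f$ of bounded variation, $\int|f(t-\delta)-f(t)|\,dt\le|\delta|\operatorname{Var}f$. Theorem 1 and (B2) therefore give $p(q_2)-p(q_1)\le K|q_2-q_1|$ for all $q_1,q_2\in U$.

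Convergent subsequences exist by Theorem 1 and Helly's theorem. Their limits are solutions, by continuity of $p$ and semicontinuity of $\hat J$ and $D$.

Finally, split $\hat J_{q^\nu}(x^\nu)$ into its endpoint terms, the cost on $[0,t]$ and the cost on $[t,\tau^\nu]$. Each part is lsc, and their sum converges to the finite number $\hat J_q(x)$. So each part converges. □

The next result extends the constancy of the Hamiltonian along extremals, proved for convex problems with finite $H$ in [11]. Here $\hat H$ may take infinite values, and $x$ and $y$ may jump simultaneously. What matters for us is that the identities in (a) hold at *every* point where just one of the two solutions, together with its running cost, is differentiable.

**Proposition 6 (conservation and stability of the Hamiltonian).** *Let $q\in U$, $x\in X(q)$ and $(y,\zeta)\in Y(q)$. There is a real number $\mathcal H(x,y)$ with*

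$$\hat H(x(t),y(t))=\mathcal H(x,y)\quad\text{for almost every }t\in(0,\tau).\tag{19}$$

*It has the following properties.*

(a) *It equals $y(t)\cdot\dot x(t)-\dot c(t)$ at every $t\in(0,\tau)$ where $x$ and $c$ are differentiable. It equals $\dot{\tilde c}(t)-x(t)\cdot\dot y(t)$ at every $t\in(0,\tau)$ where $y$ and $\tilde c$ are differentiable.*

(b) *Along the convergent sequences of Theorem 2, $\mathcal H(x^\nu,y^\nu)\to\mathcal H(x,y)$.*

*Proof.* Equality in (13) forces $\Psi(\tau,\tau)=\Psi(0,0)$, so $\Psi$ is constant on the main diagonal. Consequently

$$\mathcal H_\delta(t):=\frac{\Psi(t+\delta,t)-\Psi(t,t)}\delta=y(t)\cdot\frac{x(t+\delta)-x(t)}\delta-\frac{c(t+\delta)-c(t)}\delta$$

is nonincreasing in $t$ when $\delta>0$, and nondecreasing in $t$ when $\delta<0$.

Consider the full-measure set of interior points where $x$ and $c$ are differentiable. There, both one-sided limits as $\delta\to0$ equal $y\cdot\dot x-\dot c$. This function is thus both nonincreasing and nondecreasing on that set, so it is a constant $\mathcal H$.

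Any compact subset of $(0,\tau)$ lies between two such points. By monotonicity, $\mathcal H_\delta\to\mathcal H$ uniformly on compact subsets of $(0,\tau)$. Hence, for every $t\in(0,\tau)$,

$$\frac{\Psi(t,t+\delta)-\Psi(t,t)}\delta=-\mathcal H_{-\delta}(t+\delta)\to-\mathcal H,$$

which completes (a). Where all four functions are differentiable, (9) and (3) give

$$\mathcal H\le y\cdot\dot x-\hat L(x,\dot x)\le\hat H(x,y)\le M(y,\dot y)-x\cdot\dot y\le\mathcal H.$$

This is (19).

For (b), let $W(t)$ be the sum of the variations of $x$ and $y$ on $[0,t]$. We claim that

$$|\mathcal H_\delta(s)-\mathcal H|\le\delta^{-1}\big(W(s+\delta)-W(s)\big)^2\qquad(0<s<s+\delta<\tau).\tag{20}$$

Put $t_i=s+i\delta/k$. The sum $\sum_{i=0}^{k-1}(\delta/k)\mathcal H_{\delta/k}(t_i)$ tends to $\delta\mathcal H$ as $k\to\infty$. It differs from $\delta\mathcal H_\delta(s)$ by

$$\sum_i(y(t_i)-y(s))\cdot(x(t_{i+1})-x(t_i)),$$

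whose absolute value is at most $(W(s+\delta)-W(s))^2$. This proves (20).

Now take a convergent sequence of solutions, with corresponding quantities $\mathcal H^\nu$, $\mathcal H^\nu_\delta$ and $W^\nu$. From any subsequence we can extract one along which $W^\nu$ converges pointwise on $[0,\tau)$ to a nondecreasing function $W^\infty$. By Theorem 2, $\mathcal H^\nu_\delta(s)\to\mathcal H_\delta(s)$. Applying (20) for each $\nu$ gives

$$\limsup_\nu|\mathcal H^\nu-\mathcal H_\delta(s)|\le\delta^{-1}\big(W^\infty(s+\delta)-W^\infty(s)\big)^2.$$

Choose $s$ where $W^\infty$ has a finite derivative and let $\delta\searrow0$. We get $\mathcal H^\nu\to\mathcal H$. □

For $x\in X(q)$ and $(y,\zeta)\in Y(q)$, define the vector

$$\Gamma_q(x,y,\zeta):=\nabla_qh(q,\mathbf bx)+\nabla u(q)^\top\zeta-(0,\mathcal H(x,y))\in\mathbb R^d\times\mathbb R,\tag{21}$$

where $\nabla u$ is the Jacobian of $u$.

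**Theorem 3 (semidifferentiability without growth conditions).** *Assume (B), and let (Q) hold at $\bar q$. Then $p$ is semidifferentiable at every point $q$ of the neighborhood $U$ of $\bar q$, and*

$$\begin{aligned}\mathrm dp(q)(q')&=\min_{x\in X(q)}\ \max_{(y,\zeta)\in Y(q)}\Gamma_q(x,y,\zeta)\cdot q'\\&=\max_{(y,\zeta)\in Y(q)}\ \min_{x\in X(q)}\Gamma_q(x,y,\zeta)\cdot q'.\end{aligned}\tag{22}$$

*Proof.* We pair perturbed with unperturbed solutions, as in the saddle-value theorems of Gol'shtein [5] and Correa and Seeger [4]. Propositions 5 and 6 replace their differentiability hypotheses.

Let $q^\nu=q+\epsilon^\nu q'^\nu$ with $\epsilon^\nu\searrow0$ and $q'^\nu\to q'=(\pi',\tau')$. Put $\Delta^\nu=[p(q^\nu)-p(q)]/\epsilon^\nu$. Choose $x^\nu\in X(q^\nu)$ and $(y^\nu,\zeta^\nu)\in Y(q^\nu)$. By Theorem 2, any subsequence has a further subsequence along which these converge to some $\bar x\in X(q)$ and $(\bar y,\bar\zeta)\in Y(q)$. We work along it.

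Fix $x\in X(q)$ and a time $t\in(0,\tau)$ at which $x$ and $c$ are differentiable. Apply (17) with $q_1=q$ and $q_2=q^\nu$ to $x$ and $(y^\nu,\zeta^\nu)$. Since $y^\nu(t)\to\bar y(t)$, Proposition 6(a) gives

$$\Theta_1(t)/\epsilon^\nu\to-\tau'\big(\bar y(t)\cdot\dot x(t)-\dot c(t)\big)=-\tau'\mathcal H(x,\bar y).$$

Therefore $\limsup\Delta^\nu\le\Gamma_q(x,\bar y,\bar\zeta)\cdot q'$.

Next fix $(y,\zeta)\in Y(q)$ and a time $t\in(0,\tau)$ at which $y$ and $\tilde c$ are differentiable. Apply (17) with $q_1=q^\nu$ and $q_2=q$ to $x^\nu$ and $(y,\zeta)$. Now

$$\Theta_2(t)/\epsilon^\nu\to-\tau'\big(\bar x(t)\cdot\dot y(t)-\dot{\tilde c}(t)\big)=\tau'\mathcal H(\bar x,y).$$

By (B2), the quotient $[h(q^\nu,\mathbf bx^\nu)-h(q,\mathbf bx^\nu)]/\epsilon^\nu$ tends to $\nabla_qh(q,\mathbf b\bar x)\cdot q'$. Therefore $\liminf\Delta^\nu\ge\Gamma_q(\bar x,y,\zeta)\cdot q'$.

We have shown that, for all $x\in X(q)$ and $(y,\zeta)\in Y(q)$,

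$$\Gamma_q(\bar x,y,\zeta)\cdot q'\le\liminf\Delta^\nu\le\limsup\Delta^\nu\le\Gamma_q(x,\bar y,\bar\zeta)\cdot q'.\tag{23}$$

Thus $(\bar x,(\bar y,\bar\zeta))$ is a saddle point of $\Gamma_q\cdot q'$, and $\Delta^\nu$ converges to the saddle value. That value does not depend on the subsequence, so the whole sequence converges to it. The inner extrema in (22) are attained, by Theorem 2 with $q^\nu\equiv q$ and Proposition 6(b). □

In the next theorem $\partial p$ denotes the set of general (limiting) subgradients of [16].

**Theorem 4 (subgradients and semismoothness).** *Under the assumptions of Theorem 3, $p$ is semismooth at every $q\in U$, and*

$$\partial p(q)\subset\{\Gamma_q(x,y,\zeta)\mid x\in X(q),\ (y,\zeta)\in Y(q)\}.\tag{24}$$

*If the right side is a single vector, then $p$ is strictly differentiable at $q$, with that vector as its gradient.*

*Proof.* Fix $x\in X(q)$. By the first identity of Proposition 6(a), used at one fixed time, $\Gamma_q(x,\cdot,\cdot)$ is affine and sequentially continuous on $Y(q)$. Its range is thus convex and compact. If $\chi$ is a regular subgradient of $p$ at $q$, then

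$$\chi\cdot q'\le\mathrm dp(q)(q')\le\max_{(y,\zeta)\in Y(q)}\Gamma_q(x,y,\zeta)\cdot q'\quad\text{for all }q',$$

so $\chi$ lies in that range. Passing to limits by Theorem 2 and Proposition 6(b) gives (24). A locally Lipschitz function with a single subgradient at a point is strictly differentiable there [16, 9.18].

Now let $q^\nu$ be as in the proof of Theorem 3, and take $\chi^\nu\in\partial p(q^\nu)$. By (24), $\chi^\nu=\Gamma_{q^\nu}(x^\nu,y^\nu,\zeta^\nu)$ for certain solutions. Along any subsequence on which those solutions converge, Proposition 6(b) and (23) give

$$\chi^\nu\cdot q'\to\Gamma_q(\bar x,\bar y,\bar\zeta)\cdot q'=\mathrm dp(q)(q').$$

Hence the whole sequence has this limit. Clarke subgradients are convex combinations of general ones, so $p$ is semismooth. □

**Corollary 1 (the case of a finite Hamiltonian).** *In the setting of [15] described in Section 1, (Q) holds at every $q$, and (22) reduces to (2).*

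*Proof.* Proposition 1 gives (Q0), with $\hat L=L$ and $M=L^\dagger$. Admissible arcs start from every point and $\operatorname{dom}l=\operatorname{dom}g\times\mathbb R^n$, so (Q1) holds. By [15, Theorem 1], the value stays finite when linear functions are added to $g$ and $h$. This gives (Q2).

The first projections of $\operatorname{dom}L$ and $\operatorname{dom}L^\dagger$ are all of $\mathbb R^n$. Letting $\eta$ vary in (8) shows that functions of finite cost have no jumps and no singular part. All primal and dual solutions are thus arcs, and continuity of $H$ gives $\mathcal H(x,y)=H(x(\tau),y(\tau))$.

In $\hat{\mathcal P}^*(q)$, finiteness forces $\zeta=(y(0),0)$. Maximizing first over $y$ with $y(\tau)=\eta$ gives the finite-dimensional dual problem of [15], with attainment, by [17, Theorems 5.1 and 5.2]. So the terminal values of the solutions fill out exactly the sets in (2). □

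The next corollary uses the least cost of joining two points,

$$E(\tau,z):=\inf\Big\{\int_0^\tau L(x,\dot x)\,dt\ \Big|\ \mathbf bx=z\Big\}.$$

**Corollary 2 (finiteness implies semidifferentiability).** *Let $\bar\tau$ be noncritical.*

(a) *Take $\pi=(r,\omega)\in\mathbb R^{2n}\times\mathbb R^{2n}$, $u(q)=r$ and $h(q,z)=-\omega\cdot z$. The following are equivalent:*

- *$p(\cdot,\bar\tau)$ is finite near $\bar\pi$;*
- *(Q1) and (Q2) hold at $(\bar\pi,\bar\tau)$;*
- *$p$ is Lipschitz continuous, semidifferentiable and semismooth near $(\bar\pi,\bar\tau)$.*

(b) *If $E(\bar\tau,\cdot)$ is finite near $\bar z$, then $E$ is Lipschitz continuous, semidifferentiable and semismooth near $(\bar\tau,\bar z)$.*

*Proof.* (a) Finiteness for $r$ near $\bar r$ gives (Q1). Finiteness under small positive and negative changes in each coordinate of $\bar\omega$ gives $J_{\bar q}(x)\ge\kappa|\mathbf bx|-K$ with $\kappa>0$, and hence (Q2). The second condition implies the third by Theorems 2–4, and the third implies the first.

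(b) Take $l$ in (a) to be the indicator of the origin. Then $p(r,\omega,\tau)=E(\tau,-r)+\omega\cdot r$. □

We close with three examples, in which $u=0$ and $\tau$ is the only parameter. Let $\Omega$ generate the counterclockwise rotation of the plane that makes a half turn in unit time, and let $a_0=(1,0)$.

**Example 1 (a critical horizon).** Let $n=2$, let $L$ be the indicator of $\{(x,v)\mid v=\Omega x,\ x_2\ge0\}$, and let $l(a,b)=|a-a_0|^2$ and $h=0$. Conditions (Q1) and (Q2) hold for every $\tau$. For $\tau\le1$ the arc $e^{t\Omega}a_0$ is admissible, so $p(\tau)=0$. For $\tau>1$ only the zero arc is admissible, so $p(\tau)=1$. Thus (Q0) cannot be omitted. The only assumption of [15] violated here is the first condition in (G).

**Example 2 (failure of the endpoint conditions).** Let $n=3$, let $f$ be continuous on $[0,1]$, and put

$$K=\operatorname{conv}\{(e^{t\Omega}a_0,f(t))\mid0\le t\le1\}+\big(\{(0,0)\}\times[0,\infty)\big).$$

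Let $L$ be the indicator of $\{(x,v)\mid x\in K,\ (v_1,v_2)=\Omega(x_1,x_2)\}$. Let $l$ be the indicator of the constraint $x(0)=(a_0,f(0)+1)$, and let $h$ be the third coordinate of $x(\tau)$.

Points of the unit circle are extreme in the disk, so along feasible arcs the state constraint reads $x_3(t)\ge f(t)$. Hence $p(\tau)=f(\tau)$ for $0<\tau<1$, and (Q2) holds there. Taking $f$ nowhere differentiable shows that, without (Q1), the conclusions can fail on a whole interval of horizons.

Condition (Q2) cannot be omitted either. In Corollary 2(a), take $l=0$ and let $L$ be the indicator of $\{v=0\}$. Then (Q0) and (Q1) hold and $p=0$ at $\omega=0$, but $p=-\infty$ for arbitrarily small $\omega$.

**Example 3 (a kink invisible at the endpoints).** Let $n=1$, and let $L(x,v)=|v-1|$ for $x\in[0,1]$ and $\infty$ otherwise. Take $l=0$ and $h(a,b)=(a+1)^2+(b-2)^2$. Then $B=B'=\mathbb R$ and (Q) holds for all $\tau$. Since $E(\tau,a,b)=|b-a-\tau|$ on $[0,1]^2$, the unique optimal endpoint pair is $(0,1)$, and

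$$p(\tau)=2+|1-\tau|.$$

The endpoint costs are smooth and strictly convex, yet $p$ has a kink. So the differentiability result [15, Theorem 4] does not survive the removal of (G). Nor does (2): its terminal multiplier is $\eta=2$, and $H(1,2)=\infty$.

Formula (22) gives the correct answer. Here $M(y,w)=y+\max\{w,0\}$ for $|y|\le1$ and $\infty$ otherwise, and $H(x,y)=y$ on $[0,1]\times[-1,1]$. At $\tau=1$, every constant $y\in[-1,1]$, with $\zeta=0$, has dual value $2$ and is optimal. The values of $\mathcal H$ therefore fill $[-1,1]$, and (22) yields $\mathrm dp(1)(\tau')=|\tau'|$.
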